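# Learning Dynamics of Deep Nets in the Neural Tangent Regime: A Short Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du, Ling, Qiu and Liao obtained an exact formula for the limiting training mean squared error (MSE) of a wide deep network on two-class Gaussian mixture data. We give a short proof of it. A sign symmetry reduces the problem to the Gram matrix of the data. A rotation symmetry, used once on each side of the data matrix, then gives a linear equation for the spectral measure of the labels. The bulk, the spike and the phase transition are read off from this equation, which also implies the Marčenko–Pastur law. No resolvent, determinant or contour integral is needed, and no limit theorem for random matrices is quoted.

## 1. Introduction

For a very wide network, gradient descent on the squared loss becomes a linear differential equation driven by the neural tangent kernel (NTK) [8]. Evaluating its solution requires the eigenvalues of the NTK and the position of the labels relative to its eigenvectors. Du, Ling, Qiu and Liao [4, Theorem 4] did this for a high-dimensional Gaussian mixture. Starting from the kernel expansions of [7], they combine a rank-four Woodbury identity with a deterministic equivalent of the resolvent. They then locate three possible outliers through a determinant and evaluate contour integrals as in [9].

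We replace these computations by two observations.

(i) The part of the NTK that is nonlinear in the Gram matrix is, to leading order, unchanged when a data point changes sign. The labels are random signs, so this part does not affect the loss.

(ii) Let $\mu$ be the limiting eigenvalue distribution of the Gram matrix, and let $\rho$ be its limiting spectral measure in the direction of the labels. For signal strength $s$ and dimension ratio $c$, rotation invariance gives

$$\Big(1+s-\frac{sx}{1+cs}\Big)\,\rho(dx)=\mu(dx).\tag{1}$$

Division determines $\rho$ away from the zero of the affine factor. Any remaining mass must sit at that zero, and this is the spike. The same argument applies below, at and above the phase transition.

The closest earlier approach is that of Noiry [12], who studies spiked models through the spectral measure in the direction of the spike. His formulas, obtained from resolvent limits, already exhibit a density ratio that is the reciprocal of an affine function. Splitting off the signal coordinate of a Gaussian matrix is classical, see Paul [13]. Rotating on both sides underlies the bidiagonal models of Bloemendal and Virág [3], which leave a Jacobi matrix to be analyzed. To our knowledge, what is new here is the derivation of (1) directly from symmetry, before either measure is known.

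Section 3 replaces the whole proof in [4]. For completeness, the appendices also prove the two facts about the network that we need, which [4] obtains by quoting [7] and invoking a law of large numbers. The tools there are El Karoui's entrywise Taylor expansion [5], propagation of near-orthogonality through the layers as in [6, 7], and Lindeberg's replacement method [10].

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Limits and the symbols $O(\cdot)$, $o(\cdot)$ are almost sure as $n\to\infty$. We write $Y\prec a_n$ if $\|Y\|_{L^m}\le C_m a_n$ for every finite $m$, uniformly in any indices. For every $\varepsilon>0$, the maximum modulus of polynomially many such variables is $\prec n^\varepsilon a_n$. It is also $o(n^\varepsilon a_n)$, by the Borel–Cantelli lemma.

**Organization of the paper.** Section 2 sets up the model, and Section 3 states and proves the results. Section 4 explains three corrections to constants printed in [4]. The standard inequalities we use are listed in Appendix A.

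## 2. System Model and Preliminaries

### 2.1. System model

Let $y\in\{\pm1\}^n$ have independent uniform entries, and let $Z\in\mathbb R^{p\times n}$ be an independent standard Gaussian matrix. For a deterministic $\boldsymbol\mu\in\mathbb R^p$, put

$$X=\frac{\boldsymbol\mu y^\top+Z}{\sqrt p},\qquad G=X^\top X,\qquad u=\frac{y}{\sqrt n},\qquad D=\operatorname{diag}(y),\qquad s=\|\boldsymbol\mu\|^2 .$$

The network has fixed depth $L$, hidden weights $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ with $d_0=p$, and readout $w\in\mathbb R^{d_L}$. Its output $f_0$ at initialization is given by

$$\Sigma_0=X,\qquad \Sigma_\ell=d_\ell^{-1/2}\sigma_\ell(W_\ell\Sigma_{\ell-1}),\qquad f_0=\Sigma_L^\top w .$$

For $\xi\sim\mathcal N(0,1)$, define $\tau_0=1$ and $\tau_\ell^2=\mathbb E[\sigma_\ell(\tau_{\ell-1}\xi)^2]$.

**Assumption 1 (High-dimensional regime).** *We have $n/p\to c\in(0,\infty)$, $s=O(1)$, and $d_\ell/n\to\infty$ for $\ell\ge1$. The sequence $s$ need not converge.*

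**Assumption 2 (Weights).** *The arrays $W_1,\dots,W_L,w$ are independent of each other and of the data. Each has i.i.d. entries from a fixed law with mean zero, variance one and finite eighth moment.*

**Assumption 3 (Activations).** *Each $\sigma_\ell$ is nonconstant and locally Lipschitz, has a polynomially bounded derivative, and satisfies $\mathbb E[\sigma_\ell(\tau_{\ell-1}\xi)]=0$. If some $\sigma_\ell$ is not globally Lipschitz, the hidden weights have all moments.*

We ask for one derivative where [4] asks for four, and we make a growth condition explicit. Some such condition is needed: for $\sigma_1(x)=x^5$ and weights without a tenth moment, the kernel $\mathbb E[\Sigma_1^\top\Sigma_1]$ of [4] has infinite diagonal. Remark 1 shows that no case reached by the argument of [4] is lost.

### 2.2. Learning dynamics and kernel approximations

For $K\succeq0$, let $\Psi_\phi(K)=\mathbb E[\phi(g)\phi(g)^\top]$ with $g\sim\mathcal N(0,K)$. The conjugate kernel (CK) and the NTK start from $K_{\mathrm{CK},0}=K_{\mathrm{NTK},0}=G$ and follow the recursion [7, 8]

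$$K_{\mathrm{CK},\ell}=\Psi_{\sigma_\ell}(K_{\mathrm{CK},\ell-1}),\qquad K_{\mathrm{NTK},\ell}=K_{\mathrm{CK},\ell}+K_{\mathrm{NTK},\ell-1}\circ\Psi_{\sigma_\ell'}(K_{\mathrm{CK},\ell-1}).\tag{2}$$

Write $K=K_{\mathrm{NTK},L}$, which is positive semidefinite by the Schur product theorem. As in [4, Eq. (6)], the training MSE in the NTK regime, for learning rate $\eta>0$ and time $t\ge0$, is

$$E_t=\frac1{2n}(f_0-y)^\top e^{-2\eta tK}(f_0-y).$$

Let $\zeta_\ell=(\mathbb E[\sigma_\ell'(\tau_{\ell-1}\xi)])^2$. Starting from $\alpha_{0,1}=\beta_{0,1}=\kappa_0=1$, define

$$\alpha_{\ell,1}=\zeta_\ell\alpha_{\ell-1,1},\qquad \beta_{\ell,1}=\alpha_{\ell,1}+\zeta_\ell\beta_{\ell-1,1},\qquad \kappa_\ell^2=\tau_\ell^2+\kappa_{\ell-1}^2\,\mathbb E[\sigma_\ell'(\tau_{\ell-1}\xi)^2].$$

Put $\alpha_{\ell,0}=\tau_\ell^2-\alpha_{\ell,1}$ and $\beta_{\ell,0}=\kappa_\ell^2-\beta_{\ell,1}$, and abbreviate $\alpha_k=\alpha_{L,k}$, $\beta_k=\beta_{L,k}$.

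**Proposition 1 (Initial output).** *Under Assumptions 1–3, let $A$ be a symmetric matrix that is a function of $(X,y)$, with $\|A\|\le1$. Then*

$$\frac1nf_0^\top Af_0-\frac1n\operatorname{tr}A(\alpha_0I+\alpha_1G)\to0 .$$

**Proposition 2 (NTK).** *Under Assumptions 1 and 3, there is a matrix $R$, a function of $XD$ alone, such that*

$$R_{ij}\prec n^{-1},\qquad \|K-\beta_0I-\beta_1G-R\|\to0 .$$

These are proved in Appendices B and C.

**Remark 1 (Relation to the inputs of [4]).** In [4] the kernels are written as expectations over the weights, which [7] evaluates by (2). The proof in [4] starts from the spectral-norm expansion of [7, Theorem 2],

$$K=\beta_0I+\beta_1G+\frac{\beta_2\psi\psi^\top+\beta_3\mathbf 1\mathbf 1^\top}{p}+o(1),\qquad \psi_i=\frac{\|Ze_i\|^2-p}{\sqrt p},$$

where $\beta_2,\beta_3$ are constants. It also uses the same expansion of $\Sigma_L^\top\Sigma_L$ with coefficients $\alpha_k$, which is its Eq. (23).

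The first expansion implies the conclusion of Proposition 2, since $\psi_i\prec1$ and $\psi$ is a function of $XD$. The second implies that of Proposition 1 by Lemma 1, since $\|\Sigma_LA\Sigma_L^\top/n\|_F=O(n^{-1/2})$ and the rank-two term has bounded trace. Section 3 uses nothing else about the network. It therefore applies, without Assumption 3 and under either reading of the kernels, whenever the inputs of [4] hold.

## 3. Main Results

Define two random probability measures by

$$\int f\,d\hat\mu_n=\frac1n\operatorname{tr}f(G),\qquad \int f\,d\hat\rho_n=u^\top f(G)u .$$

By Lemma 3, $\|G\|=O(1)$, so their supports stay bounded.

**Theorem 1 (Reduction to the Gram matrix).** *Let Assumptions 1–3 hold, or more generally Assumption 1 and the conclusions of Propositions 1 and 2. For every $t\ge0$, we have $E_t-\tilde E_t\to0$ almost surely, where*

$$\tilde E_t=\frac{e^{-2\eta\beta_0t}}2\int e^{-2\eta\beta_1tx}\big[(\alpha_0+\alpha_1x)\,\hat\mu_n(dx)+\hat\rho_n(dx)\big].$$

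**Theorem 2 (Precise training dynamics, [4, Theorem 4]).** *In the setting of Theorem 1, we have $E_t-\bar E_t\to0$ almost surely, where*

$$\bar E_t=\frac{e^{-2\eta\beta_0t}}2\int e^{-2\eta\beta_1tx}\Big[\Big(\alpha_0+\alpha_1x+\frac1{1+s}\Big)\mu(dx)+\frac{s}{1+s}\,\nu_s(dx)\Big].\tag{3}$$

*Here $\lambda_\pm=(1\pm\sqrt c)^2$, $\lambda_s=1+c+cs+s^{-1}$, and*

$$\mu(dx)=\frac{\sqrt{(x-\lambda_-)^+(\lambda_+-x)^+}}{2\pi cx}\,dx+(1-c^{-1})^+\delta_0,$$

$$\nu_s(dx)=\frac{\sqrt{(x-\lambda_-)^+(\lambda_+-x)^+}}{2\pi cs(\lambda_s-x)}\,dx+\Big(1-\frac1{cs^2}\Big)^+\delta_{\lambda_s}.$$

*The measure $\mu$ is the Marčenko–Pastur law [11]. For $s=0$ the term in $\nu_s$ is omitted.*

### 3.1. Proof of Theorem 1: sign symmetry

Put $T=2\eta t$ and $A=e^{-TK}$. Proposition 1, applied to the rank-one matrix $Auu^\top A$, gives $(f_0^\top Ay/n)^2\to0$. Applied to $A$, it then gives

$$2E_t=\frac1n\operatorname{tr}A(\alpha_0I+\alpha_1G)+u^\top Au+o(1).\tag{4}$$

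It remains to replace $A$ by $e^{-TH}$, where $H=\beta_0I+\beta_1G$. Duhamel's formula reads

$$e^{-TH}-e^{-TK}=\int_0^Te^{-(T-\vartheta)K}(K-H)e^{-\vartheta H}\,d\vartheta .\tag{5}$$

All the exponentials have norm at most $e^{T|\beta_0|}$. By Proposition 2, $\|K-H\|_F=o(\sqrt n)$, which justifies the replacement in the trace term of (4).

For the other term, note that $XD=(\boldsymbol\mu\mathbf 1^\top+ZD)/\sqrt p$ is independent of $y$. Moreover,

$$e^{-\vartheta H}u=Dh,\qquad h=e^{-\vartheta DHD}\,\mathbf 1/\sqrt n ,$$

and both $R$ and the bounded vector $h$ are functions of $XD$. Given $XD$, each coordinate $(RDh)_i=\sum_jR_{ij}h_jy_j$ is thus a weighted sum of independent signs. Its coefficient vector has norm at most $\|h\|\max_j|R_{ij}|\prec n^{-3/4}$.

Lemma 2 now gives $\|Re^{-\vartheta H}u\|\prec n^{-1/4}$, uniformly in $\vartheta\in[0,T]$. The integral over $\vartheta$ obeys the same bound, so (5) yields $\|(e^{-TH}-A)u\|\to0$. ∎

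### 3.2. Proof of Theorem 2: rotation symmetry

Let $\rho_s=(\mu+s\nu_s)/(1+s)$, with $\rho_0=\mu$. By Theorem 1, it suffices to show that $\hat\mu_n-\mu$ and $\hat\rho_n-\rho_s$ tend to zero against continuous functions. Condition on $y$ and write

$$X=\theta\,au^\top+Z/\sqrt p,\qquad \|a\|=1,\qquad \theta^2=ns/p=cs+o(1).$$

For $b=X^\top a$ and $b'=Xu$, Gaussian and chi-square tail bounds give

$$u^\top b=a^\top b'=\theta+o(1),\qquad \|b\|^2=c(1+s)+o(1),\qquad \|b'\|^2=1+cs+o(1).\tag{6}$$

**Step 1: all directions orthogonal to $b$ are alike.** Let $f$ be bounded and continuous, let $F=f(G)$, and let

$$r=u-\frac{u^\top b}{\|b\|^2}\,b$$

be the component of $u$ orthogonal to $b$. We claim that

$$b^\top Fr\to0,\qquad r^\top Fr-\|r\|^2\,\frac1n\operatorname{tr}F\to0.\tag{7}$$

Indeed,

$$G=bb^\top+Z^\top(I-aa^\top)Z/p ,$$

where the second term is independent of $b$ and has an orthogonally invariant law. Given $b$, the law of $F$ is therefore invariant under conjugation by orthogonal matrices fixing $b$.

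It follows that the expressions in (7) keep their laws if $r$ is replaced by $\|r\|\,Pg/\|Pg\|$. Here $P$ projects onto $b^\perp$ and $g$ is an independent standard Gaussian vector. By Lemma 1,

$$\|Pg\|^2/n\to1,\qquad (g^\top PFPg-\operatorname{tr}F)/n\to0 .$$

Also, $b^\top FPg/(\|b\|\sqrt n)$ is conditionally centered Gaussian with variance $O(1/n)$. In all three cases a deviation of fixed size has probability $O(n^{-2})$, so Borel–Cantelli gives (7).

**Step 2: apply this on both sides of $X$.** By (6) and (7), we have $\|r\|^2=(1+s)^{-1}+o(1)$ and $u^\top Fr=r^\top Fr+o(1)$. Writing out $u^\top Fr$ and multiplying by $1+s$ gives

$$(1+s)\,u^\top Fu-\frac\theta c\,u^\top FX^\top a=\frac1n\operatorname{tr}F+o(1).\tag{8}$$

Step 1 applies equally to $X^\top$, with $a$ and $u$ exchanged. Its first conclusion becomes

$$b'^\top f(XX^\top)\Big(a-\frac{a^\top b'}{\|b'\|^2}\,b'\Big)\to0 .$$

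Since $X^\top f(XX^\top)=FX^\top$, this says

$$u^\top FX^\top a=\frac\theta{1+cs}\,u^\top FGu+o(1).$$

Substituting into (8), we obtain

$$\int fq_s\,d\hat\rho_n-\int f\,d\hat\mu_n\to0,\qquad q_s(x)=1+s-\frac{sx}{1+cs}.\tag{9}$$

Use (9) for a countable dense set of compactly supported continuous $f$. Then, almost surely, every subsequential limit $(s_\infty,\mu_\infty,\rho_\infty)$ of $(s,\hat\mu_n,\hat\rho_n)$ satisfies

$$q_{s_\infty}\,\rho_\infty=\mu_\infty.\tag{10}$$

**Step 3: $\rho_s$ is the unique probability measure with $q_s\rho_s=\mu$.** The function $q_s$ has at most one zero. Two solutions agree away from that point and have the same total mass, so they coincide.

The case $s=0$ is clear. For $s>0$, put $z=s\sqrt c$ and substitute $x=1+c+2\sqrt c\cos\phi$. The continuous part of $\nu_s$ has mass

$$\frac2{\pi z}\int_0^\pi\frac{\sin^2\phi\,d\phi}{z+z^{-1}-2\cos\phi}=\frac{\min(z,z^{-1})}{z}.\tag{11}$$

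For $z<1$ this follows from the geometric series $\sin\phi/(z+z^{-1}-2\cos\phi)=\sum_{k\ge1}z^k\sin k\phi$. The integral is unchanged under $z\mapsto1/z$, and the case $z=1$ follows by monotone convergence. The atom has mass $(1-z^{-2})^+$, so $\nu_s$ and $\rho_s$ are probability measures.

Finally, $q_s(x)=(1+s)(\lambda_s-x)/\lambda_s$ and $s(\lambda_s-x)\nu_s=x\mu$. Hence

$$q_s\rho_s=\frac{(\lambda_s-x)\mu+x\mu}{\lambda_s}=\mu .$$

**Step 4: $\hat\mu_n\to\mu$.** This is the Marčenko–Pastur theorem, and it follows from (10) as well. Keep $a,u,Z$ and consider the signal strengths $1/k$, $k=1,2,\dots$. Almost surely, (10) holds for all of them, and their spectra lie in a common interval $[0,C]$.

Changing the signal strength changes $G$ by rank at most two. By interlacing, this does not affect a subsequential limit $\mu_\infty$ of $\hat\mu_n$. For large $k$ we have $\lambda_{1/k}>\max(C,\lambda_+)$, and $\nu_{1/k}$ has no atom. Dividing by $q_{1/k}$ in (10) and in Step 3 gives

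$$\int\frac{d\mu_\infty}{q_{1/k}}=1=\int\frac{d\mu}{q_{1/k}} .$$

Thus the power series $\sum_j z^j\int x^j\,d(\mu_\infty-\mu)$ vanishes along the sequence $z=1/\lambda_{1/k}\to0$. The two compactly supported measures have the same moments, so $\mu_\infty=\mu$.

**Conclusion.** Take a subsequence along which $s$, $\hat\rho_n$ and $\rho_s$ all converge. By Steps 2–4, the limits of $\hat\rho_n$ and $\rho_s$ both solve $q_{s_\infty}\rho=\mu$, so they are equal.

The supports of the $\rho_s$ stay bounded, because the atom at $\lambda_s$ occurs only for $s>1/\sqrt c$. Every subsequence therefore has a further subsequence of this kind. Hence $\int f\,d(\hat\rho_n-\rho_s)\to0$ for every continuous $f$. ∎

## 4. Consistency Checks

At $t=0$, Eq. (4) gives $E_0\to(\tau_L^2+1)/2$. Formula (3) gives $(\alpha_0+\alpha_1+1)/2$, which is the same number. Checks of this kind force three corrections to the constants printed in [4].

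1. Eq. (16) of [4] replaces $\lambda_s$ by $\lambda_+$ below the threshold. By the integral in (11), $\nu_s$ would then have mass $1/(s\sqrt c)>1$, and the formula would fail at $t=0$. We keep $\lambda_s=1+c+cs+s^{-1}$ for all $s>0$, as does the final computation in [4, Appendix C].

2. In [4], additional terms $\alpha_{\ell,3}$ and $\beta_{\ell,3}$ are subtracted from $\alpha_{\ell,0}$ and $\beta_{\ell,0}$. Comparing diagonal entries in the expansions of Remark 1 shows that they must be absent, as they are in the arXiv version of [7].

3. The diagonal of (2) requires the factor $\kappa_{\ell-1}^2$ in the recursion for $\kappa_\ell^2$. This factor is omitted in [4, 7].

## Appendix A. Useful lemmas

**Lemma 1 (Quadratic forms, [1, Lemma B.26]).** *Let $w$ have i.i.d. centered entries of variance one and finite eighth moment. For a deterministic matrix $B$,*

$$\mathbb E|w^\top Bw-\operatorname{tr}B|^4\le C\|B\|_F^4,$$

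*where $C$ depends only on that moment.*

**Lemma 2 (Rosenthal, [15]).** *For independent centered variables $\xi_k$ and $m\ge2$,*

$$\mathbb E\Big|\sum_k\xi_k\Big|^m\le C_m\Big[\Big(\sum_k\mathbb E\xi_k^2\Big)^{m/2}+\sum_k\mathbb E|\xi_k|^m\Big].$$

In particular $G_{ij}-\delta_{ij}\prec n^{-1/2}$, and so

$$\max_{i,j}|G_{ij}-\delta_{ij}|=O(n^{-2/5}).\tag{12}$$

**Lemma 3 (Norm bound, [16, Theorem 4.4.5]).** *For an absolute constant $C$ and every $x>0$, we have $\|Z\|\le C(\sqrt n+\sqrt p+x)$ with probability at least $1-2e^{-x^2}$.*

The next lemma is used only for non-Gaussian hidden weights.

**Lemma 4 (Berry–Esseen, [2], [14, Theorem 1.1]).** *Let $S=\sum_k\xi_k$ be a sum of independent centered vectors in $\mathbb R^2$, with covariance at least $\gamma I_2$ for some $\gamma>0$. Let $S'$ be centered Gaussian with the same covariance. For every convex Borel set $B$,*

$$|\mathbb P(S\in B)-\mathbb P(S'\in B)|\le C_\gamma\sum_k\mathbb E\|\xi_k\|^3 .$$

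**Lemma 5 (One layer).** *Let $k(x,x',g)$ be the off-diagonal entry of*

$$\Psi_{\sigma_\ell}\begin{pmatrix}\tau_{\ell-1}^2+x&g\\ g&\tau_{\ell-1}^2+x'\end{pmatrix}.$$

*Near the origin, $k$ is smooth, is symmetric in $x,x'$, and satisfies $k(x,0,0)=0$. Moreover $\partial_gk(0)=\zeta_\ell$. Any function with the first three properties has an expansion*

$$k=\partial_gk(0)\,g+\gamma_1(x+x')g+\gamma_2xx'+\gamma_3g^2+O(|x|^3+|x'|^3+|g|^3).\tag{13}$$

**Proof.** For polynomially bounded $\phi$, differentiating the Gaussian density shows that $\Psi_\phi$ is smooth on positive definite matrices. It also gives $\partial_gk(0)=\tau_{\ell-1}^{-2}(\mathbb E[\xi\sigma_\ell(\tau_{\ell-1}\xi)])^2$, which equals $\zeta_\ell$ by integration by parts.

At $(x,0,0)$ the two Gaussian coordinates are independent and the second activation has mean zero, so $k=0$. Together with symmetry, this removes the terms $1,x,x',x^2,x'^2$ from Taylor's formula. ∎

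## Appendix B. Proof of Proposition 1

**Truncation.** We may assume that the hidden weights are $\prec n^{1/5}$ and have uniformly bounded eighth moments. This is immediate if they have all moments.

Otherwise the activations are Lipschitz. Replace each hidden weight $W$ by the standardized version $\tilde W$ of $W\mathbf 1_{|W|\le n^{1/5}}$, so that $\mathbb E(W-\tilde W)^2=O(n^{-6/5})$. If $V$ has $d$ rows and centered i.i.d. entries, and is independent of $B$, then

$$\mathbb E\|VB\|_F^2=d\operatorname{Var}(V_{11})\,\mathbb E\|B\|_F^2 .$$

Layer by layer, this gives $\mathbb E\|\tilde\Sigma_\ell\|_F^2=O(n)$ and

$$\Delta_\ell:=\frac1n\mathbb E\|\Sigma_\ell-\tilde\Sigma_\ell\|_F^2\le C(\Delta_{\ell-1}+n^{-6/5}),\qquad\Delta_0=0 .$$

Hence $\mathbb E\|f_0-\tilde f_0\|^2/n=\Delta_L$ is summable in $n$, and $\|f_0-\tilde f_0\|=o(\sqrt n)$. It suffices to treat $\tilde f_0$, since the case $A=I$ then gives $\|\tilde f_0\|=O(\sqrt n)$. We drop the tildes.

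**Moments.** Let $\omega^\top$ be a row of $W_\ell$, let $d=d_{\ell-1}$, and let $h$ be independent of $\omega$ with entries $\prec d^{-1/2}$. For $m\ge8$, Lemma 2 gives

$$\|\omega^\top h\|_{L^m}\le C_m(1+n^{1/5}d^{1/m-1/2})=O(1).$$

This remains true if some coordinates of $\omega$ are replaced by independent standard Gaussians or by zero. By induction, the entries of $\Sigma_\ell$ are $\prec d_\ell^{-1/2}$.

**Induction over the layers.** Write $M\approx M'$ if

$$\max_{i,j}|M_{ij}-M'_{ij}|=O(n^{-2/5})\qquad\text{and}\qquad\frac1n\operatorname{tr}A(M-M')\to0 .$$

We show that $\hat K_\ell:=\Sigma_\ell^\top\Sigma_\ell\approx\alpha_{\ell,0}I+\alpha_{\ell,1}G$. For $\ell=0$ this is an equality.

Assume it for $\ell-1$. By (12), $\hat K_{\ell-1}$ is entrywise within $O(n^{-2/5})$ of $\tau_{\ell-1}^2I$. Put $\sigma=\sigma_\ell$ and $\Sigma=\Sigma_{\ell-1}$, and define

$$\Phi=\mathbb E_\omega\big[\sigma(\Sigma^\top\omega)\sigma(\Sigma^\top\omega)^\top\big],\qquad\varphi(v)=\frac1n\sigma(v)^\top A\sigma(v).$$

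The induction step follows from

$$\hat K_\ell\approx\Phi\approx\Psi_\sigma(\hat K_{\ell-1})\approx\zeta_\ell\hat K_{\ell-1}+(\tau_\ell^2-\zeta_\ell\tau_{\ell-1}^2)I.\tag{14}$$

For the first relation, condition on the data and the earlier layers. Each entry of $\hat K_\ell$, and also $\operatorname{tr}(A\hat K_\ell)/n$, is an average of $d_\ell$ conditionally i.i.d. variables that are $\prec1$. By Lemma 2, it differs from its conditional mean by $\prec d_\ell^{-1/2}$.

For the last relation, Lemma 5 bounds the off-diagonal errors by $O(n^{-4/5})$, and smoothness bounds the diagonal errors by $O(n^{-2/5})$. The error therefore has Frobenius norm $o(\sqrt n)$, which controls the trace.

The middle relation is an equality for Gaussian weights. For general weights we check its two parts separately.

*Entries.* For $i\ne j$, let $S$ consist of coordinates $i,j$ of $\Sigma^\top\omega$, and let $S'$ be its Gaussian counterpart given $\Sigma$. For large $n$, all these pairs have conditional covariance at least $\tau_{\ell-1}^2I_2/2$. Write

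$$\sigma(v)=\sigma(0)+\int\sigma'(x)\chi_x(v)\,dx,\qquad\chi_x(v)=\mathbf 1_{0\le x<v}-\mathbf 1_{v<x<0}.$$

By Lemma 4 applied to a quadrant, the conditional means of $\chi_x(S_1)\chi_{x'}(S_2)$ and $\chi_x(S'_1)\chi_{x'}(S'_2)$ differ by at most

$$\epsilon=C\sum_k(|\Sigma_{ki}|^3+|\Sigma_{kj}|^3)\prec n^{-1/2}.$$

By Markov's inequality they also differ by at most $Y_m(1+|x|+|x'|)^{-m}$ for any $m$, where $Y_m\prec1$. The difference is thus at most $\epsilon^{9/10}Y_m^{1/10}(1+|x|+|x'|)^{-m/10}$.

Take $m$ large and integrate against $|\sigma'(x)\sigma'(x')|$. The resulting bound is $\prec n^{-9/20}$, hence $O(n^{-2/5})$ uniformly in $i,j$. The terms containing $\sigma(0)$ and the diagonal entries obey the same estimate, with half-planes in place of quadrants.

*Trace.* We compare the conditional means of $\varphi(\Sigma^\top\omega)$ for the given weights and for Gaussian weights. Since $\|A\|\le1$, we have $v^\top Av'/n\prec\epsilon_1\epsilon_2$ whenever the entries of $v$ and $v'$ are $\prec\epsilon_1$ and $\prec\epsilon_2$ respectively.

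Convolve $\sigma$ with a smooth compactly supported probability density of width $\delta=n^{-1/6}$. This changes either conditional mean by $\prec\delta$. For $1\le j\le3$, the $j$th derivative of the smoothed activation is bounded by $\delta^{1-j}$ times a fixed polynomial. So the third derivative of the smoothed $\varphi$ along a row of $\Sigma$ is $\prec\delta^{-2}d^{-3/2}$ at any point with entries $\prec1$.

Now replace the $\omega_k$ by Gaussians one at a time, expanding to second order in $\omega_k$ with integral remainder. The terms of order at most two have equal conditional means. The intermediate points have entries $\prec1$, because $\omega_k\Sigma_{ki}\prec n^{1/5}d^{-1/2}$. By Cauchy–Schwarz and $\mathbb E\omega_k^6=O(1)$, each replacement costs $\prec\delta^{-2}d^{-3/2}$. The total error is $\prec\delta+\delta^{-2}d^{-1/2}=O(n^{-1/6})$. This proves (14).

**Readout.** We have $f_0^\top Af_0/n=w^\top Bw$, where $B=\Sigma_LA\Sigma_L^\top/n$ is independent of $w$. By the induction,

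$$\operatorname{tr}B=\frac1n\operatorname{tr}A(\alpha_0I+\alpha_1G)+o(1),\qquad\|B\|_F\le\frac1n\|\hat K_L\|_F=O(n^{-2/5}).$$

The event $\|B\|_F\le n^{-1/3}$ therefore holds for all large $n$. On it, Lemma 1 bounds the probability of a fixed deviation of $w^\top Bw$ from $\operatorname{tr}B$ by $O(n^{-4/3})$. Borel–Cantelli completes the proof. ∎

## Appendix C. Proof of Proposition 2

Put $\epsilon_i=G_{ii}-1$. The recursion (2) acts separately on each $2\times2$ principal submatrix. Hence, for $i\ne j$,

$$K_{ij}=k(\epsilon_i,\epsilon_j,G_{ij})$$

for a function $k$ that does not depend on $n$.

Apply Lemma 5 layer by layer. It shows that $k$ is smooth near the origin and symmetric in its first two arguments. At $(x,0,0)$, the off-diagonal CK and NTK entries remain zero in every layer, so $k(x,0,0)=0$. By the chain rule, their $g$-derivatives at the origin follow the recursions for $\alpha_{\ell,1}$ and $\beta_{\ell,1}$. Thus (13) holds with $\partial_gk(0)=\beta_1$.

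Define

$$R_{ii}=0,\qquad R_{ij}=\gamma_2\epsilon_i\epsilon_j+\gamma_3G_{ij}^2\quad(i\ne j).$$

Then $R_{ij}\prec n^{-1}$. The matrix $R$ is unchanged when $G$ is replaced by $DGD$, so it is a function of $XD$.

By (12), each remaining part of $K-\beta_0I-\beta_1G$ vanishes in spectral norm:

- The matrix with entries $(\epsilon_i+\epsilon_j)G_{ij}$ has norm at most $2\|G\|\max_i|\epsilon_i|\to0$.
- The Taylor remainder has entries $O(n^{-6/5})$, hence norm $O(n^{-1/5})$.
- On the diagonal, $K_{ii}$ and $\beta_0+\beta_1G_{ii}$ both tend to $\kappa_L^2$, uniformly in $i$. ∎
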